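\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\def\QED{\hfill$\square$\medskip}

\begin{document}

\title{Multilevel splitting with self-placed thresholds and the minimal cost of rare event simulation in dimension $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We determine how many trajectories must be simulated to estimate a rare event probability $p$ for a $d$-dimensional diffusion when no importance function is available. The noise has intensity $\eps$, so that $\log(1/p)$ is at most of order $1/\eps$. For uniformly elliptic diffusions whose drift and killing coefficient are bounded in $C^2$, the worst-case answer is $\eps^{-(d+3)/2+o(1)}$. The upper bound is attained by an unbiased branching splitting algorithm which builds its thresholds on the fly and never evaluates the coefficients. Its relative variance is bounded at the order given by ideal thresholds, and its number of particles has a deterministic bound. The lower bound holds for every simulation algorithm. For the estimation of the exit law with relative accuracy $\delta$, tested against smooth exponential weights, both bounds have the exact order $\eps^{-(d+3)/2}\delta^{-2}$. The main analytical tool is a semiconvexity estimate for the logarithm of the committor, uniform in $\eps$ and valid up to distance $\eps$ from the boundary.

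\medskip
\noindent\textbf{Keywords:} splitting; rare events; adaptive thresholds; committor; small noise diffusion; semiconvexity; minimax lower bound

\section{Introduction}

A probability $p$ can be estimated with relative error $\delta$ from about $p^{-1}\delta^{-2}$ independent trajectories, which is out of reach when $p$ is very small. The splitting method, introduced for the transmission of particles through a shield \citep{KH51}, duplicates the trajectories when they cross nested thresholds leading to the target. The ideal thresholds are level sets of the \emph{committor} $f$, the probability of success as a function of the starting point. With these thresholds, of the order of $\log^2(1/p)\,\delta^{-2}$ particles are enough \citep{La06}. In dimension one a threshold has no shape, and the algorithm of \citet{CG07} reaches this cost by choosing the levels during the simulation.

In higher dimension the shape is decisive. A natural but wrong choice can make the cost exponential in $\log(1/p)$ \citep{GHSZ98}. \citet{DD09} obtained a subexponential cost when the thresholds come from a suitable subsolution of a Hamilton--Jacobi equation, and \citet{BLS11} proved polynomial bounds for Jackson networks, where such a subsolution is explicit. Adapting the levels does not repair the shape: \citet{CMR22} computed the exponential loss of adaptive splitting for a given importance function. The weighted ensemble method \citep{HK96} spreads particles over bins, but its optimal bins and allocations again involve unknown functions \citep{ACSWZ23}. In practice, one often tries to learn the committor numerically (see e.g.\ \citealp{PSL26}).

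\citet{LL16} isolated the part of the variance that is due to the shape of the thresholds. For a planar Ornstein--Uhlenbeck process, they deformed the thresholds by conformal maps so that the particles would occupy them uniformly. They concluded by asking for an algorithm that decides the thresholds on the fly in dimension two or more.

In this paper, we construct such an algorithm and show that no simulation method has a better worst-case exponent. The setting is a uniformly elliptic diffusion with noise intensity $\eps$ in a smooth bounded domain of $\R^d$, possibly killed, with drift and killing coefficient bounded in $C^2$. We assume neither reversibility nor any property of the attractors or of the most likely paths. The algorithm reaches relative accuracy $\delta$ with at most
\[
C\,\eps^{-(d+3)/2}\,\delta^{-2}
\]
particles (Theorem~\ref{th:upper}). For a single probability and fixed $\delta$, every algorithm needs this many trajectories in the worst case, up to a power of $\log(1/\eps)$. For the exit law, every algorithm needs this many up to a constant (Theorem~\ref{th:lower}). The price of not knowing the thresholds is therefore a factor $\eps^{-1/2}$ for each of their $d-1$ dimensions. To our knowledge, this price had not been determined before.

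The algorithm does not try to find the level sets of $f$. It remembers where it has split, and splits again only where these points are scarce. It thus keeps the idea of uniform occupancy, with a growth rule reminiscent of internal aggregation \citep{LBG92}. The variance is small because a region holding many splitting points cannot have a large committor. The exponent comes from the shape of these regions. Semiconvexity of $\log f$ allows caps of height $\eps$ and width $\sqrt\eps$, as in the approximation of convex bodies \citep{Du74}, although $f$ may change by a constant factor over a distance $\eps$.

The paper is organized as follows. Sections~\ref{sec:algo} and~\ref{sec:analysis} present and analyse the algorithm for a general Markov process. Section~\ref{sec:diff} tunes it for diffusions. Section~\ref{sec:lower} derives the lower bounds from the sensitivity of $p$ to perturbations of the dynamics. We end with some perspectives. The proofs are gathered in the appendices.

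\section{The splitting algorithm}\label{sec:algo}

\subsection{Definition of the thresholds}

Let $Y$ be a right-continuous strong Markov process on a metric space $E$, under the usual conditions. It is stopped at its entrance time $\tau$ in a closed set $\Delta$, and $\tau$ is almost surely finite from every starting point. Killing is represented by an isolated point of $\Delta$. Given a measurable $\varphi:\Delta\to[0,1]$ and a starting point $O\notin\Delta$, we set
\[
f(x)=\E_x[\varphi(Y_\tau)],\qquad p=f(O),
\]
and assume $p>0$. When $\varphi$ is the indicator of a target set, $f$ is the committor.

\paragraph{Candidates} We replace the importance function by a finite family $\cH$ of \emph{candidates}. A candidate $h$ is a continuous real function on a closed set $Q_h\subset E$. For $x\in Q_h$, the \emph{cap} of $h$ at $x$ is
\[
S_h(x)=\{y\in Q_h:\ h(y)>h(x)-1\}.
\]

\paragraph{Marks and exposed points} Fix an integer $N\geq1$. Each splitting leaves a \emph{mark} at the place where it occurs. Marks are never erased and are counted with multiplicity. A point $x$ is \emph{exposed} if one of its caps contains fewer than $N$ marks.

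Let $L_h$ be the $N$-th largest value of $h$ over the marks in $Q_h$, with $L_h=-\infty$ if there are fewer than $N$ of them. The set of exposed points is
\[
\Phi=\bigcup_{h\in\cH}\{x\in Q_h:\ h(x)\geq L_h+1\}.
\]
It is closed and decreases when marks are added. Its successive boundaries are our thresholds.

\subsection{Description of the algorithm}

\begin{description}
\item[Initialization:] There are no marks. A first-in first-out queue contains $N$ particles, located at $O$ and of weight $1/N$.

\item[Current step:] The first particle leaves the queue. It follows the dynamics of $Y$, with fresh randomness, until the first time $t\geq0$ at which it lies in $\Delta\cup\Phi$. If it is then in $\Delta$, we record its position and its weight. Otherwise we put a mark at its position, update $\Phi$, and append to the queue two particles located there, each with half its weight.

\item[Final step:] When the queue is empty, we return $\widehat p=\sum w\,\varphi(y)$, the sum being over the recorded positions $y$ and weights $w$.
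\end{description}

A particle that starts from an exposed point splits at once. The particles of weight $2^{-k}/N$ form \emph{generation $k$}, and the queue treats the generations in increasing order. The function $\varphi$ enters only in the final step, so one simulation serves for many functions $\varphi$.

\section{Algorithm analysis}\label{sec:analysis}

\subsection{The cost of the algorithm}

We measure the cost by the total number of particles, as in the first cost of \citet{LL16}. Let $\dim\cH$ be the supremum of the lengths of the sequences $(x_i,h_i)$ such that
\begin{equation}\label{eq:dim}
h_i\in\cH,\qquad x_i\in Q_{h_i},\qquad x_j\notin S_{h_i}(x_i)\quad\text{for all } j<i.
\end{equation}
This is a one-sided relative of the eluder dimension of \citet{RV13}. Since \eqref{eq:dim} passes to subsequences, $\dim(\cH\cup\cH')\leq\dim\cH+\dim\cH'$. From now on we assume $\dim\cH<\infty$.

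\begin{prop}\label{prop:cost}
Whatever the dynamics, the algorithm lays at most $N\dim\cH$ marks. It stops after at most $N(1+2\dim\cH)$ particles.
\end{prop}

\subsection{The variance of the estimator}

We use two assumptions, with constants $J,\Gamma\geq1$ that the algorithm does not need to know.
\begin{description}
\item[(A1)] From every starting point, almost surely, $f(Y_t)\leq J\sup_{s<t}f(Y_s)$ for all $t>0$.
\item[(A2)] Every $x\notin\Delta$ with $f(x)>\Gamma p$ has a cap $S_h(x)$ on which $f\geq f(x)/\Gamma$.
\end{description}
Assumption (A1) holds with $J=1$ when $f$ is continuous and the paths are continuous until they are killed. In (A2) the candidate may depend on $x$, and no candidate has to approximate $\log f$.

\begin{theorem}\label{th:var}
The estimator $\widehat p$ is unbiased. Under \textup{(A1)} and \textup{(A2)}, for every $N\geq1$,
\[
\frac{\Var(\widehat p)}{p^2}\leq\Bigl(1+\frac{2J\Gamma}{N}\Bigr)^{1+\lceil\log_2(1/p)\rceil}-1 .
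\]
\end{theorem}

For $N\geq J\Gamma\log(e/p)$, the bound is of order $J\Gamma\log(e/p)/N$, which is the order obtained with ideal thresholds when $J\Gamma$ is bounded. It does not involve the size of $\cH$. Wrong candidates are paid for only through the cost.

\begin{ex}\label{ex:cells}
Consider a finite Markov chain whose non-zero transition probabilities are at least $q$, such as the chain on subsets of thresholds studied by \citet{LL16}. Take one candidate on each singleton outside $\Delta$. Then $\Gamma=1$, $J\leq1/q$, and each state hosts at most $N$ splittings.
\end{ex}

\begin{ex}
Let $\cH$ be a list of bounded importance functions. Then $\dim\cH\leq\sum_h(1+\sup h-\inf h)$. If just one of them has a domain containing $\{f>p\}$ and satisfies $|h-\log f|\leq\lambda$ on its domain, then (A2) holds with $\Gamma=e^{2\lambda+1}$.
\end{ex}

\section{Algorithm optimisation for small noise diffusions}\label{sec:diff}

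\subsection{General setting}

Let $d\geq2$ and let $D\subset\R^d$ be a bounded connected open set with smooth boundary. We write $\partial D=A\cup B$, where $A$ and $B$ are disjoint unions of components of $\partial D$ and $B\neq\emptyset$. Let $a$ be a smooth field of symmetric positive definite matrices on $\overline D$. The process $Y$ is stopped on $\partial D$ and has generator
\begin{equation}\label{eq:gen}
\frac\eps2\,a:\nabla^2+b\cdot\nabla-\frac{\kappa}{\eps},
\end{equation}
where $a:\nabla^2=\sum a_{ij}\partial_{ij}$. Thus $\kappa/\eps$ is the killing rate, and $\Delta$ consists of $\partial D$ and the cemetery. The point $O$ is at distance at least $\eps$ from $\partial D$.

We denote by $\mathcal M_K$ the set of smooth pairs $(b,\kappa)$ with $\kappa\geq0$ and $\|b\|_{C^2}+\|\kappa\|_{C^2}\leq K$. They may depend on $\eps$. We denote by $\mathcal G_K$ the set of smooth functions $g\geq0$ on $B$ with $\|g\|_{C^4}\leq K$. We take $\varphi=e^{-g/\eps}$ on $B$ and $\varphi=0$ elsewhere, so that
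\[
p=p(g)=\E_O\bigl[e^{-g(Y_\tau)/\eps}\,;\,Y_\tau\in B\bigr].
\]
The number $p(0)$ is the probability of reaching $B$ before $A$ and before being killed. For $\kappa=0$, it is the usual rare transition probability. The other functions $g$ test the exit law, including its exponentially unlikely parts.

In the sequel, $\eps$ is small enough. The positive constants $c$ and $C$ may change from line to line and do not depend on $\eps$, $\delta$, $(b,\kappa)\in\mathcal M_K$ or $g\in\mathcal G_K$. We write $u\asymp v$ for $cv\leq u\leq Cv$.

\subsection{The shape of the committor}

A \emph{boundary chart} is a system of smooth coordinates $(x',t)\in[-1,1]^{d-1}\times[0,1]$ on a part of $\overline D$, extending to a slightly larger box, in which $\partial D$ is $\{t=0\}$. Vectors are written $Z=(Z',Z_d)$ accordingly.

\begin{prop}\label{prop:shape}
Let $U=\eps\log f$. Fix $c_0>0$, a compact subset of $D$ and a boundary chart.
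\begin{itemize}
\item[(i)] At distance at least $c_0\eps$ from $\partial D$, we have $-C\leq U\leq0$ and $|\nabla U|\leq C$.
\item[(ii)] In the chart, for $0\leq t\leq\eps$, we have $f(x',t)\asymp\varphi(x')+(t/\eps)f(x',\eps)$.
\item[(iii)] On the compact set, $\nabla^2U\geq-C\,\mathrm{Id}$. In the chart, for $t\geq c_0\eps$,
\begin{equation}\label{eq:semi}
\nabla^2U(Z,Z)\geq-C\bigl(|Z'|^2+Z_d^2/t\bigr).
\end{equation}
\end{itemize}
\end{prop}

The interior part of (iii) is of a classical type, related to the matrix Harnack inequality of \citet{Ha93} and to semiconcavity in optimal control \citep{CS04}. Here we also need the tangential constant in \eqref{eq:semi} to stay bounded near $\partial D$, even if the likely paths slide along $A$. Otherwise the boundary could dominate the cost in high dimension.

\subsection{Choice of the candidates}

For $\sqrt{\eps/3}\leq\ell\leq1$, let $R_\ell=[-1,1]^{d-1}\times[-\ell,\ell]$. A \emph{patch} is a compact set $Q\subset\overline D$ with a homeomorphism $\pi:Q\to R_\ell$. Its candidates are the functions
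\begin{equation}\label{eq:cand}
h_\xi(x)=-|\pi(x)-\xi|^2/\eps,\qquad x\in Q,
\end{equation}
indexed by the centres $\xi\in 2R_\ell\cap\eps\mathbb Z^d$. In the coordinates $\pi$, the points exposed by these candidates form a union of balls. A particle splits when it comes closer to some centre, by a small margin, than the $N$-th nearest mark.

By Proposition~\ref{prop:shape}(i), there is a constant $\Lambda>0$ such that $p(g)\geq e^{-\Lambda/\eps}$ throughout the class. We cover $\overline D$ by finitely many boundary charts and closed cubes contained in $D$, independently of $\eps$. The patches are the following.
\begin{enumerate}
\item Each cube, mapped affinely onto $R_1$.
\item In each chart, the slabs $\{\rho\leq t\leq3\rho\}$ for $\rho=3^{-j}\geq\eps/3$, $j\geq1$, with $\pi=\bigl(x',(t-2\rho)/\sqrt\rho\bigr)$ and $\ell=\sqrt\rho$.
\item In each chart, the layer $\{\eps e^{-\Lambda/\eps}\leq t\leq\eps\}$, with $\pi=\bigl(x',1+\frac{2\eps}{\Lambda}\log\frac t\eps\bigr)$ and $\ell=1$.
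\item In each chart along $B$, the layer $\{0\leq t\leq\eps\}$, with $\pi=(x',2t/\eps-1)$ and $\ell=1$.
\end{enumerate}
Let $\cH_\eps$ be the family of all their candidates. It depends only on the domain, on $\eps$ and on $\Lambda$.

\begin{theorem}\label{th:upper}
There is a constant $C$ such that, for every $\delta\in(0,1)$, the algorithm run with $\cH_\eps$ and a suitable $N\asymp\eps^{-1}\delta^{-2}$ generates at most
\[
C\,\eps^{-(d+3)/2}\,\delta^{-2}
\]
particles and satisfies, for all $(b,\kappa)\in\mathcal M_K$ and $g\in\mathcal G_K$,
\[
\E[\widehat p(g)]=p(g),\qquad \Var(\widehat p(g))\leq\tfrac14\,\delta^2p(g)^2 .
\]
\end{theorem}

\paragraph{Comparison with other algorithms} Ideal thresholds need about $\eps^{-2}\delta^{-2}$ particles but require $f$. A grid of cubes on which $f$ varies by a bounded factor has about $\eps^{-d}$ cells. Used as in Example~\ref{ex:cells}, it would give the bound $\eps^{-(d+1)}\delta^{-2}$. Theorem~\ref{th:upper} replaces the overhead $\eps^{-(d-1)}$ by its square root. For $d\geq4$ and fixed $\delta$, the algorithm generates fewer particles than this grid has cells.

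The family $\cH_\eps$ has $O(\eps^{-d})$ members, so testing and updating $\Phi$ takes polynomially many operations. The mean simulated time is at most the bound on the number of particles multiplied by $\sup_x\E_x\tau$. This last factor can be very large if $D$ contains metastable traps.

\section{Sensitivity analysis: perturbation of the dynamics}\label{sec:lower}

We now consider arbitrary \emph{simulation algorithms}. Such an algorithm knows $D$, $A$, $B$, $O$, $a$, $K$ and $\eps$. It proceeds by \emph{runs}. For each run it chooses any starting point in $D$, using its past observations and independent randomness. It then observes a new trajectory from that point, up to $\tau$ or an earlier stopping time. After almost surely finitely many runs, it returns estimates, which may be biased. Computation is free.

We denote by $\mathsf C$ the number of runs and by $\mathsf T$ their total duration. The algorithm is \emph{$\delta$-accurate for $g$} if
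\[
\P\bigl(|\widehat p(g)-p(g)|\leq\delta\,p(g)\bigr)\geq3/4\qquad\text{for all }(b,\kappa)\in\mathcal M_K.
\]
The algorithm of Theorem~\ref{th:upper} uses one run per particle. By Chebyshev's inequality, it is $\delta$-accurate for every $g\in\mathcal G_K$.

We use two reference models. In both, $a=\mathrm{Id}$ and $B$ is the unit sphere.
\begin{description}
\item[(I) Absorbing shield.] $D$ is the unit ball, $A=\emptyset$, $O=0$, $b=0$ and $\kappa=1/2$.
\item[(II) Potential well.] $D=\{1/16<|x|<1\}$, $A$ is the inner sphere, $|O|=1/10$, $\kappa=0$ and $b(x)=-\theta(|x|)\,x/|x|$. The function $\theta$ is smooth and non-decreasing, equal to $0$ on $[0,1/6]$ and to $1$ on $[1/5,1]$.
\end{description}

\begin{theorem}\label{th:lower}
Let $K$ be a large enough constant and $0<\delta\leq1/2$. The expectations below are taken under the reference model.
\begin{itemize}
\item[(a)] In the geometry \textup{(I)}, an algorithm that is $\delta$-accurate for every $g\in\mathcal G_K$, all estimates coming from the same runs, satisfies $\E\mathsf C\geq c\,\eps^{-(d+3)/2}\delta^{-2}$.
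\item[(b)] In the geometry \textup{(I)}, an algorithm that is $\frac12$-accurate for $g=0$ satisfies $\E\mathsf C\geq c\,(\eps\log(1/\eps))^{-(d+3)/2}$.
\item[(c)] In the geometry \textup{(II)}, an algorithm that is $\frac12$-accurate for $g=0$ satisfies $\E\mathsf T/\eps\geq c\,(\eps\log(1/\eps))^{-(d+3)/2}$. This holds even if accuracy is required only when $\kappa=0$.
\end{itemize}
\end{theorem}

The exponent has a simple origin. The domain contains about $\eps^{-(d-1)/2}$ disjoint radial tubes of width $\sqrt\eps$. A perturbation of size $\eps$ in one tube is bounded in $C^2$ and changes the contribution of that tube by a constant factor. Detecting it takes about $\eps^{-2}$ pieces of trajectory of duration $\eps$ in the tube. The logarithms in (b) and (c) appear because one tube must then outweigh all the others.

\section{Conclusion and perspectives}

Thresholds can be placed on the fly in every dimension by keeping track of the past splitting points. For the class \eqref{eq:gen}, the resulting number of particles has the best possible exponent, $(d+3)/2$, which extends the classical exponent $2$ of dimension one. For the exit law, the cost is optimal up to a constant in both $\eps$ and $\delta$.

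Several questions remain. For a single probability, we have determined neither the logarithmic factor nor the optimal dependence on $\delta$. In the subclass $\kappa=0$, our upper bound counts particles while Theorem~\ref{th:lower}(c) counts time steps of length $\eps$. When lifetimes are of order one, this leaves a factor of about $1/\eps$, which an early removal of the particles that fall back might recover. Finally, Theorem~\ref{th:var} does not use ellipticity, and it would be useful to find good candidates for degenerate diffusions and queueing networks.

\appendix

\section{Regularity of the committor}

We prove Proposition~\ref{prop:shape}. The function $f$ is smooth on $\overline D$, positive in $D$, equal to $\varphi$ on $\partial D$, and annihilated by \eqref{eq:gen}. A fixed smooth change of coordinates preserves the form of \eqref{eq:gen} and the $C^2$ bounds. In the variable $y=(x-\bar x)/\eps$, the equation becomes
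\begin{equation}\label{eq:resc}
\tfrac12a:\nabla^2f+b\cdot\nabla f-\kappa f=0,
\end{equation}
which is uniformly elliptic with coefficients bounded in $C^2$.

For \eqref{eq:resc} we use the Harnack inequality, the Hopf barrier, and the interior and boundary Schauder estimates up to order three \citep{GT01}. We also use the Carleson estimate \citep{BCN96}. With $H_r=\{|y|<r,\ y_d>0\}$, it states that a non-negative solution $u$ in $H_6$ vanishing on the flat boundary satisfies $\sup_{H_3}u\leq Cu(e_d)$.

\paragraph{Estimates at scale $\eps$} The Harnack and interior Schauder estimates give
\begin{equation}\label{eq:int}
|\nabla U|\leq C,\qquad|\nabla^2U|\leq C/\eps
\end{equation}
at distance at least $c_0\eps$ from $\partial D$.

In a chart, rescale around $\bar x=(x',0)$ and put $\bar\varphi=\varphi(x')$. On the flat boundary of $H_8$, the rescaled $\varphi$ has $C^4$ norm at most $C\bar\varphi$. Let $\vartheta$ be a cutoff with values in $[0,1]$, equal to $1$ for $|y|\leq6$ and to $0$ for $|y|\geq7$. Let $f_1$ solve \eqref{eq:resc} in $H_8$, with data $\vartheta\varphi$ on the flat boundary and $0$ on the rest, and let $f_2=f-f_1$.

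The maximum principle gives $0\leq f_1\leq C\bar\varphi$ and $f_2\geq0$. The Schauder estimate gives $\|f_1\|_{C^3(H_2)}\leq C\bar\varphi$. Hence $f_1\geq\bar\varphi/2$ in a fixed neighbourhood of $0$, and the Harnack inequality yields $f_1(se_d)\asymp\bar\varphi$ for $0\leq s\leq1$. The Carleson and Schauder estimates give $\|f_2\|_{C^3(H_2)}\leq Cf_2(e_d)$. With the Harnack inequality and the Hopf barrier, this yields $f_2(se_d)\asymp sf_2(e_d)$. Adding the two parts proves (ii), and also
\[
|\nabla^jf(x',t)|\leq C\eps^{-j}f(x',\eps),\qquad j\leq3,\quad t\leq\eps .
\]

Write $\nabla'$ for the derivatives in $x'$. Integrating from $t=0$ and using (ii), we get for $j\leq2$ and $t\leq\eps$
\[
|\nabla'^jf|\leq|\nabla'^j\varphi|+Ct\eps^{-j-1}f(x',\eps)\leq C\eps^{-j}f .
\]
By (ii) again, the other derivatives of order $j$ are at most $C\eps^{1-j}f/t$. Together with \eqref{eq:int}, this shows that for all $t>0$ in the chart
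\begin{equation}\label{eq:micro}
|\partial_Z^jU|\leq C\eps\Bigl(\frac{|Z'|}{\eps}+\frac{|Z_d|}{\min(t,\eps)}\Bigr)^j,\qquad j=1,2 .
\end{equation}

Along $B$, (ii) gives $f(x',\eps)\geq ce^{-K/\eps}$. Any two points at distance at least $c_0\eps$ from $\partial D$ are joined by a path of bounded length with the same property. Hence (i) follows from \eqref{eq:int}, after decreasing $c_0$ if necessary.

\paragraph{Reduction of (iii) to a maximum principle} We treat the boundary case. The interior case is the same computation with all coordinates regarded as tangential, that is, with $Z'=Z$ and with the number $\sigma$ below equal to $0$.

It is enough to prove \eqref{eq:semi}, for every $c_0$, in one system of coordinates near each boundary point. Indeed, two systems satisfy $\tilde t\asymp t$ and $|\nabla'\tilde t|\leq Ct$, so their quadratic forms in \eqref{eq:semi} are comparable. Their Hessians differ by $O(|\nabla U|\,|Z|^2)$, which is controlled by (i).

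We choose boundary normal coordinates for the metric $a^{-1}$, on a box of size $r_0\leq1$. In these coordinates
\begin{equation}\label{eq:block}
a=\begin{pmatrix}a'&0\\0&1\end{pmatrix}.
\end{equation}
The function $U$ solves
\begin{equation}\label{eq:hj}
\tfrac\eps2a:\nabla^2U+\tfrac12a(\nabla U,\nabla U)+b\cdot\nabla U=\kappa .
\end{equation}
Put $v=b+a\nabla U$, $\cL=\frac\eps2a:\nabla^2+v\cdot\nabla$ and $\omega(t)=1/t+\eps/t^2\geq1$. Then
\begin{equation}\label{eq:LU}
\cL U=\tfrac12a(\nabla U,\nabla U)+\kappa\geq c|\nabla U|^2,
\end{equation}
and \eqref{eq:micro} and \eqref{eq:block} give
\begin{equation}\label{eq:apriori}
|\nabla'U|+|v'|+\eps|\nabla'^2U|\leq C,\qquad|\partial_tU|+|v_d|\leq Ct\omega .
\end{equation}

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near the boundary point, vanishing near the sides and the top of the box, and independent of $t$ for $t\leq r_0/2$. For $t>0$ and $Z\neq0$, set
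\[
\Theta(x,Z)=\chi(x)^2\,\frac{-\nabla^2U(x)(Z,Z)}{|Z'|^2+\omega(t)Z_d^2}+U(x).
\]
We claim that $\Theta\leq C$. This implies \eqref{eq:semi} where $\chi=1$, since $U\geq-C$ and $\omega\leq C/t$ for $t\geq c_0\eps$.

Fix the model and let $t\to0$. Along $A$, the quotient is at most $C/\eps$ by \eqref{eq:micro} and $U\to-\infty$, so $\Theta\to-\infty$ uniformly. Along $B$, the function $U$ is smooth up to the boundary, where it equals $-g$, and $\omega\to\infty$. Hence $\limsup_{t\to0}\sup_{x',Z}\Theta\leq C_B$, for a constant $C_B\geq0$ independent of $\eps$.

We may therefore assume that $\sup\Theta>C_B$. The supremum is then attained at some $(x_0,Z)$ with $t>0$ and $\chi(x_0)>0$. We normalize $Z$ by $|Z'|^2+\omega Z_d^2=1$ at $x_0$, and put $\sigma=\omega Z_d^2\in[0,1]$. In particular $|Z|\leq1$.

\paragraph{Computation at the maximum} A subscript $Z$ denotes the derivative in the constant direction $Z$. We let the direction vary near $x_0$ so as to cancel the third derivatives, a device akin to the quasiderivatives of \citet{Kr04}. Set
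\[
P=\tfrac12\,a_Z\,a^{-1}(x_0),\qquad\zeta(x)=Z+P(x-x_0),\qquad\Xi(x)=-\nabla^2U(x)\bigl(\zeta(x),\zeta(x)\bigr).
\]
By \eqref{eq:block}, the matrices $a_Z$, $a_{ZZ}$ and $P$ have zero last row and zero last column. At $x_0$,
\[
\cL\Xi=-\cL U_{ZZ}-2\eps(Pa):\nabla^2U_Z-\eps(PaP^{\top}):\nabla^2U-2\nabla U_Z\cdot Pv .
\]
Differentiating \eqref{eq:hj} twice gives
\begin{align*}
-\cL U_{ZZ}={}&a(\nabla U_Z,\nabla U_Z)+\eps\,a_Z:\nabla^2U_Z+\tfrac\eps2a_{ZZ}:\nabla^2U+2a_Z(\nabla U,\nabla U_Z)\\
&+\tfrac12a_{ZZ}(\nabla U,\nabla U)+2b_Z\cdot\nabla U_Z+b_{ZZ}\cdot\nabla U-\kappa_{ZZ}.
\end{align*}
The terms in $\nabla^2U_Z$ cancel because $2Pa=a_Z$. Using the block structure and \eqref{eq:apriori} for the other terms, we obtain at $x_0$
\begin{equation}\label{eq:low}
\cL\Xi\geq c|\nabla U_Z|^2-C\bigl(1+|\nabla U_Z|+|\nabla U|\bigr).
\end{equation}

Now let $m=\chi^{-2}\bigl(|\zeta'|^2+\omega(t)Z_d^2\bigr)$ and $G=\Xi/m$. The vector $\zeta'$ depends only on $x'$, and $\zeta_d=Z_d$. We have $|\omega'|\leq2\omega/t$ and $\eps\omega''\leq6\omega^2$, and $\partial_t\chi=0$ for small $t$. Hence \eqref{eq:apriori} gives at $x_0$
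\[
m=\chi^{-2}\geq1,\qquad|\cL m|+|a(\nabla m,\nabla U)|\leq C\chi^{-4}(1+\sigma\omega).
\]
The function $G+U=\Theta(\cdot,\zeta(\cdot))$ has a local maximum at $x_0$. There $\nabla G=-\nabla U$ and $\cL G\leq-\cL U$, and $G\geq\sup\Theta>0$ because $U\leq0$. By \eqref{eq:LU},
\begin{equation}\label{eq:up}
\cL\Xi=m\cL G+G\cL m+\eps\,a(\nabla m,\nabla G)\leq-c|\nabla U|^2+C(1+G)\chi^{-4}(1+\sigma\omega).
\end{equation}
We combine \eqref{eq:low} and \eqref{eq:up} and absorb the linear terms in the quadratic ones:
\begin{equation}\label{eq:comb}
|\nabla U_Z|^2\leq C(1+G)\chi^{-4}(1+\sigma\omega).
\end{equation}

Finally, $Z$ maximizes a Rayleigh quotient at $x_0$, so $-\nabla U_Z=\Xi\,(Z',\omega Z_d)$. It follows that
\[
|\nabla U_Z|^2=G^2\chi^{-4}(1-\sigma+\sigma\omega)\geq\tfrac12\,G^2\chi^{-4}(1+\sigma\omega).
\]
With \eqref{eq:comb}, this gives $G^2\leq C(1+G)$. Therefore $\sup\Theta\leq G(x_0)\leq C$. \QED

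\section{Proofs of the cost and variance bounds}

\noindent\textbf{Proof of Proposition~\ref{prop:cost}.}
When the $i$-th mark $x_i$ is laid, some cap $S_{h_i}(x_i)$ contains at most $N-1$ earlier marks. We colour the marks successively with $N$ colours, giving $x_i$ a colour that none of these earlier marks has. The pairs $(x_i,h_i)$ of any one colour satisfy \eqref{eq:dim}, so each colour is used at most $\dim\cH$ times. There are $N$ initial particles, and each mark creates two more. \QED

\noindent\textbf{Proof of Theorem~\ref{th:var}.}
Let $w_k=2^{-k}/N$. Let $X_i$ and $X_i'$ be the initial and final positions of the $i$-th particle of generation $k$. Define $M_k$ as $w_k\sum_if(X_i)$ plus the contributions $w\varphi(y)$ recorded by the earlier generations. Then $M_0=p$, and by Proposition~\ref{prop:cost}, $M_k=\widehat p$ for all $k$ beyond a deterministic value. Splitting preserves the weight and $f=\varphi$ on $\Delta$, so
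\[
M_{k+1}-M_k=w_k\sum_i\bigl(f(X_i')-f(X_i)\bigr).
\]
The set $\Phi$ does not change while a particle moves. By the strong Markov property, the terms of this sum are martingale differences in the order of the simulation, and their number is bounded. Thus $(M_k)$ is a martingale and $\E[\widehat p]=p$.

Let $F_i$ be the sum of $f$ over the marks present when particle $i$ starts, and let $x\notin\Delta\cup\Phi$ at that moment. If $f(x)>\Gamma p$, the cap provided by (A2) contains at least $N$ marks, so $F_i\geq Nf(x)/\Gamma$. In all cases,
\[
f(x)\leq\Gamma(p+F_i/N).
\]
If $X_i\in\Phi$, the particle does not move. Otherwise it stays outside $\Delta\cup\Phi$ until a positive time at which it is stopped, and (A1) gives $f(X_i')\leq J\Gamma(p+F_i/N)$. In both cases, the conditional variance of $f(X_i')$ is at most $J\Gamma(p+F_i/N)f(X_i)$.

Each mark laid by generation $j$ is the starting point of two particles of weight $w_{j+1}$. The sum of $f$ over these marks is therefore at most $M_{j+1}/w_j$. Only the generations $j\leq k$ contribute to $F_i$, whence
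\[
w_k(Np+F_i)\leq2^{-k}M_0+\sum_{j=0}^k2^{j-k}M_{j+1}.
\]
The coefficients on the right add up to $2$. The martingale property gives $\E[M_kM_j]=\E[M_{\min(j,k)}^2]\leq\E[M_k^2]$ for every $j$. Since $w_k\sum_if(X_i)\leq M_k$, we get
\[
\E[M_{k+1}^2]-\E[M_k^2]\leq\frac{J\Gamma}{N}\,\E\Bigl[M_k\Bigl(2^{-k}M_0+\sum_{j=0}^k2^{j-k}M_{j+1}\Bigr)\Bigr]\leq\frac{2J\Gamma}{N}\,\E[M_k^2].
\]

Since $f\leq1$, the conditional variance of $f(X_i')$ is also at most $f(X_i)$. Hence the same increment is at most $w_kp$. We use the first bound for $k<n=\lceil\log_2(1/p)\rceil$ and the second for $k\geq n$. As $\sum_{k\geq n}w_kp\leq2p^2/N$, we obtain
\[
\frac{\E[\widehat p^{\,2}]}{p^2}\leq\Bigl(1+\frac{2J\Gamma}{N}\Bigr)^n+\frac2N\leq\Bigl(1+\frac{2J\Gamma}{N}\Bigr)^{n+1}.
\]
\QED

The next lemma is the source of the exponent in Theorem~\ref{th:upper}.

\begin{lemma}\label{lem:count}
The family \eqref{eq:cand} of one patch has dimension at most $C\ell\,\eps^{-(d+1)/2}$.
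\end{lemma}

\noindent\textbf{Proof.}
Take a sequence satisfying \eqref{eq:dim}, with centres $\xi_i$. Put $z_i=\pi(x_i)$ and $r_i=|z_i-\xi_i|$. The condition reads
\[
|z_j-\xi_i|\geq s_i:=\sqrt{r_i^2+\eps}\qquad\text{for all } j<i .
\]
Let $D_i(y)=\dist(y,\{z_1,\dots,z_i\})$ and $I_i=\int_{3R_\ell}D_i(y)\,dy$. The functions $D_i$ decrease with $i$, and $0\leq I_i\leq I_1\leq C\ell$.

For $i\geq2$, put $s_i'=\sqrt{r_i^2+\eps/2}$ and consider the ellipsoid
\[
\mathcal E_i=\{y:\ |y-z_i|+|y-\xi_i|\leq s_i'\}.
\]
It has one semi-axis of length $s_i'/2$ and $d-1$ semi-axes of length $\sqrt{\eps/8}$. Its volume is thus at least $c\,s_i\,\eps^{(d-1)/2}$. It lies within distance $\sqrt\eps/2\leq\ell$ of the segment $[z_i,\xi_i]\subset2R_\ell$, hence in $3R_\ell$. For $y\in\mathcal E_i$, the triangle inequality gives
\[
D_{i-1}(y)-D_i(y)\geq s_i-|y-\xi_i|-|y-z_i|\geq s_i-s_i'\geq\frac{\eps}{4s_i}.
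\]
Therefore $I_{i-1}-I_i\geq c\,\eps^{(d+1)/2}$. The length of the sequence is at most $1+C\ell\,\eps^{-(d+1)/2}$, and the first term can be absorbed in the second. \QED

\noindent\textbf{Proof of Theorem~\ref{th:upper}.}
The numbers $\ell$ of all the patches have a bounded sum, because $\sum_j3^{-j/2}<\infty$. Lemma~\ref{lem:count} and subadditivity give $\dim\cH_\eps\leq C\eps^{-(d+1)/2}$. Assumption (A1) holds with $J=1$. We check (A2) with a constant $\Gamma$.

To each patch we attach a function $V$, read in the coordinates $\pi$:
\[
V=U\ \text{ (types 1 and 2)},\qquad V=U(x',\eps)+\eps\log\frac t\eps\ \text{ (type 3)},\qquad V=-g(x')\ \text{ (type 4)}.
\]
By Proposition~\ref{prop:shape}(i) and (iii), there is a constant $C_0$ such that on $R_\ell$
\begin{equation}\label{eq:V}
|\nabla'V|\leq C_0,\qquad|\partial_dV|\leq C_0\ell,\qquad\nabla^2V\geq-2C_0\,\mathrm{Id}.
\end{equation}
For type 2, the scaling by $\sqrt\rho$ compensates the factor $1/t$ in \eqref{eq:semi}. For type 3, the term $\eps\log(t/\eps)$ is affine in the last coordinate, with slope $\Lambda/2$.

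By Proposition~\ref{prop:shape}(ii), $U\geq V\circ\pi-C\eps$ on every patch. Conversely, let $x\in D$ satisfy $f(x)>\Gamma p$, with $\Gamma$ large. We claim that $U(x)\leq V(\pi(x))+C\eps$ for some patch containing $x$. This is clear unless $x$ lies in a layer $0<t\leq\eps$. There we use type 4 if the first term in (ii) is the larger one, and type 3 otherwise. In the latter case $x$ does belong to the patch, since $t<\eps e^{-\Lambda/\eps}$ would imply $f(x)\leq Ce^{-\Lambda/\eps}\leq Cp$.

In that patch, put $z=\pi(x)$ and $\xi^*=z+\nabla V(z)/(2C_0)$. By \eqref{eq:V}, $\xi^*\in2R_\ell$ and, for all $y\in R_\ell$,
\[
V(y)-V(z)\geq\nabla V(z)\cdot(y-z)-C_0|y-z|^2=C_0\bigl(|z-\xi^*|^2-|y-\xi^*|^2\bigr).
\]
Rounding the coordinates of $\xi^*$ towards $0$ gives a centre $\xi\in2R_\ell\cap\eps\mathbb Z^d$ and changes the right-hand side by $O(\eps)$. Hence $V\circ\pi\geq V(z)-C\eps$ on the cap $S_{h_\xi}(x)$. It follows that $U\geq U(x)-C\eps$ on this cap, which is (A2).

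Since $\log(1/p)\leq\Lambda/\eps$, Theorem~\ref{th:var} bounds the relative variance by $e^{C/(\eps N)}-1$. This is at most $\delta^2/4$ for a suitable $N\asymp\eps^{-1}\delta^{-2}$. Proposition~\ref{prop:cost} then gives the number of particles. \QED

\section{Proof of Theorem~\ref{th:lower}}

We use the change of measure argument that is standard in best arm identification \citep{KCG16}, with tubes in the role of the arms.

\paragraph{The conditioned process} Let $f_0$ be the committor of the reference model and $U_0=\eps\log f_0$. Both are radial. Up to normalization,
\[
f_0(x)=\int_{|u|=1}e^{u\cdot x/\eps}\,du\quad\text{in (I)},\qquad f_0'(\rho)=\rho^{1-d}\exp\Bigl(\frac2\eps\int_0^\rho\theta\Bigr)\quad\text{in (II)},
\]
with $f_0(1/16)=0$ in the second case. By Laplace's method, uniformly on $[1/4,1]$, the radial derivative $U_0'$ tends to $1$ in (I) and to $2$ in (II). The process conditioned to reach $B$ is not killed and has drift $b+\nabla U_0$. In both models, this drift is radial and converges uniformly to $x/|x|$ on $\{1/4\leq|x|\leq1\}$.

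Let $\tau'$ be the hitting time of the sphere of radius $1/2$. For the conditioned process started at $O$, the law of $Y_{\tau'}$ is at least $c$ times the uniform law. In (I), it is uniform by symmetry. In (II), for a Borel subset $F$ of this sphere, the conditioned probability of $\{Y_{\tau'}\in F\}$ from $x$ is
\[
\P_x(Y_{\tau'}\in F,\ \tau'<\tau)\,f_0(1/2)/f_0(x).
\]
The first factor is harmonic on $\{1/16<|x|<1/6\}$. By the Harnack inequality, the value at $O$ is comparable with the average over $\{|x|=1/10\}$, which is the uniform measure of $F$.

\paragraph{The perturbations} Let $C_1=2e^{16}$. We take parameters $\eta$ and $r\geq2C_1\sqrt\eps$, both tending to $0$ with $\eps$. For a unit vector $u$, write $x^\perp=x-(u\cdot x)u$ and
\[
T_u=\{9/16<u\cdot x<15/16,\ |x^\perp|<r\}.
\]
Choose a smooth $\psi_u$ with values in $[0,1]$, supported in $T_u$, with $\|\psi_u\|_{C^2}\leq Cr^{-2}$, and equal to $1$ on $\{5/8\leq u\cdot x\leq7/8,\ |x^\perp|\leq r/2\}$. The perturbed models are
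\[
\kappa_u=\tfrac12-\eta\psi_u\quad\text{in (I)},\qquad b_u=b+\eta\psi_u\,x/|x|\quad\text{in (II)}.
\]
They belong to $\mathcal M_K$ when $r^2/\eta$ is at least a large constant. We write $p_u(g)$ for their values and $p(g)$ for the reference values.

In (I), let $\Q$ be the law of the conditioned process. The Feynman--Kac formula gives
\begin{equation}\label{eq:FK1}
p_u(g)=p(0)\,\E_\Q\Bigl[\exp\Bigl(\frac\eta\eps\int_0^\tau\psi_u(Y_s)\,ds-\frac{g(Y_\tau)}{\eps}\Bigr)\Bigr].
\end{equation}
In (II), let $\Q$ be the law of the diffusion with drift $b_u+\nabla U_0$. It agrees with the conditioned process up to time $\tau'$. The ratio $q$ of the perturbed committor to $f_0$ equals $1$ on $B$ and solves
\[
\tfrac\eps2\Delta q+(b_u+\nabla U_0)\cdot\nabla q+\tfrac\eta\eps\,\psi_uU_0'\,q=0,
\]
where $\Delta$ is the Laplacian. Since $U_0'\geq1$ on $T_u$, It\^o's formula and Fatou's lemma give
\begin{equation}\label{eq:FK2}
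p_u(0)\geq p(0)\,\E_\Q\Bigl[\exp\Bigl(\frac\eta\eps\int_0^\tau\psi_u(Y_s)\,ds\Bigr)\,;\,Y_\tau\in B\Bigr].
\end{equation}

\paragraph{Crossing a tube} In both cases, under $\Q$,
\[
dY=\beta(Y)\,\frac{Y}{|Y|}\,ds+\sqrt\eps\,dW,\qquad\tfrac12\leq\beta\leq2\ \text{ on }\{1/4\leq|x|\leq1\}.
\]
Let $\Omega_u$ be the event that $|Y_{\tau'}-u/2|\leq\sqrt\eps$ and $\sup_{s\leq2}|W_{\tau'+s}-W_{\tau'}|\leq1$. Then $\Q(\Omega_u)\geq c\,\eps^{(d-1)/2}$.

On $\Omega_u$, follow $Y_{\tau'+s}$ as long as $s\leq2$, the path is in $D$ and $u\cdot Y\geq1/4$. We have
\[
|Y^\perp_{\tau'+s}|\leq2\sqrt\eps+8\int_0^s|Y^\perp_{\tau'+s'}|\,ds',
\]
so $|Y^\perp|\leq C_1\sqrt\eps$ by Gronwall's lemma. The drift of $u\cdot Y$ then lies in $[1/3,2]$, and $u\cdot Y_{\tau'+s}\geq1/2-2\sqrt\eps+s/3$. Consequently, the condition $u\cdot Y\geq1/4$ never fails, and the path reaches $B$ before $s=2$, within distance $2C_1\sqrt\eps$ of $u$. On its way it spends a time at least $(1/4-2\sqrt\eps)/2\geq1/10$ in $\{\psi_u=1\}$.

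\paragraph{Choice of the parameters} For (b) and (c), formulas \eqref{eq:FK1} and \eqref{eq:FK2} give
\[
p_u(0)\geq c\,\eps^{(d-1)/2}e^{\eta/(10\eps)}\,p(0).
\]
We take $\eta=C_2\eps\log(1/\eps)$ with $C_2$ so large that $p_u(0)\geq4p(0)$, and then $r=C_3\sqrt\eta$ with $C_3$ large.

For (a), take $g_u(x)=|x-u|^2$, which belongs to $\mathcal G_K$. The exit point is uniform under $\Q$, so $p(g_u)\leq C\eps^{(d-1)/2}p(0)$. We subtract from \eqref{eq:FK1} its value at $\eta=0$ and keep only the event $\Omega_u$:
\[
p_u(g_u)-p(g_u)\geq c\,\eps^{(d-1)/2}\,\frac\eta\eps\,p(0)\geq c\,\frac\eta\eps\,p(g_u).
\]
The constant does not depend on $r$. We take $\eta=C_2\delta\eps$ with $C_2$ so large that $p_u(g_u)\geq(1+5\delta)p(g_u)$, and then $r=C_3\sqrt\eps$ with $C_3$ large.

In each case, the intervals of acceptable answers under the reference and the perturbed model are disjoint. Hence some event determined by the output has probability at least $3/4$ under the first model and at most $1/4$ under the second. The relative entropy of the observations under the first model with respect to the second is therefore at least $\frac12\log3$.

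\paragraph{Information carried by the runs} The relative entropy of one run is the expected integral, over its duration, of
\[
\frac1\eps\Bigl(\kappa\log\frac{\kappa}{\kappa_u}-\kappa+\kappa_u\Bigr)\quad\text{in (I)},\qquad\frac{|b_u-b|^2}{2\eps}\quad\text{in (II)}.
\]
The first expression comes from the likelihood of the killing time and the second from Girsanov's theorem. Both are at most $C\eta^2\eps^{-1}\mathbf 1_{T_u}$. Let $\mathsf T_u$ be the total simulated time spent in $T_u$. We apply the chain rule to the first $n$ runs and let $n\to\infty$, which gives
\[
\tfrac12\log3\leq C\,\eta^2\eps^{-1}\,\E\mathsf T_u .
\]
Tubes whose directions are more than $8r$ apart are disjoint, and there are at least $c\,r^{1-d}$ such directions. Summing over them yields
\[
\E\mathsf T\geq c\,\eps\,\eta^{-2}r^{1-d}.
\]
This proves (c). In (I), the lifetime of each run is dominated by an exponential variable of mean $2\eps$, conditionally on the past. Hence $\E\mathsf T\leq2\eps\,\E\mathsf C$ and $\E\mathsf C\geq c\,\eta^{-2}r^{1-d}$. The two choices of $(\eta,r)$ give (a) and (b). \QED

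\end{document}
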